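\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newcommand{\Prb}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cFB}{c^{\mathrm{FB}}}
\newcommand{\clo}{\underline{c}}
\newcommand{\cup@}{}
\newcommand{\ctop}{\overline{c}}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{Paying for Failure, with Shorter Proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lukyanov, Vlasova, and Ziskelevich show that when a risk-neutral adviser needs
encouragement at an interior confidence threshold, the cheapest nonnegative
contract pays only after failure. How little does the proof require? We obtain
the theorem, for any distribution of confidence, by checking the sign of one
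line at two points. In their linear signal model, under their
success-dominance assumption, interpolating between two points also proves
that the threshold is the only nonpooling equilibrium. The proofs use no
linear program, derivative, or concavity argument.
\end{abstract}

\section{Introduction}\label{sec:intro}

An analyst who backs a project will be judged by how it turns out, while one
who advises against it is never put to the test. \citet{LVZ}, henceforth LVZ,
show that this can make a career-concerned adviser too cautious. Their central
theorem identifies the cheapest remedy when the adviser is risk neutral and
payments are nonnegative: at any interior threshold that needs encouragement,
pay only when a recommended project fails. A companion theorem shows, for a
linear signal model satisfying a success-dominance condition, that this
threshold is the contract's only nonpooling equilibrium.

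We give simpler proofs of both theorems. They rest on the fact that a line is
determined by its values at two points. Expected payoffs are affine in the
adviser's confidence $p$, and one of our two points is always $p=1$: an adviser
who is sure of success, and who need not exist in the model.

For the central theorem, take any contract that supports the threshold $c$, and
ask how much more it pays for risky advice than the failure-only contract does.
At $p=c$ the excess equals the payment for safe advice. At $p=1$ it equals the
success bonus. Both are nonnegative, so the excess is nonnegative in between.
LVZ instead eliminate the safe payment, compute the price of a unit of
incentive under each remaining instrument, rank those prices through a
conditional mean, and solve a linear program. That proof is already short, but
none of its four steps is needed. Dropping them also strengthens the
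conclusion: the failure-only contract is weakly cheapest at every level of
confidence separately.

The larger saving is in the implementation theorem, which LVZ reach through
five lemmas and a proposition. They differentiate the career wedge twice, sign
a cubic by an auxiliary polynomial identity to obtain concavity, and use
concavity to bound the derivative of the required payment. We replace this
analysis with one identity, \eqref{eq:key} below, in which monotonicity is
visible factor by factor. Under the same assumptions, the identity covers the
zero contract, capped contracts and, given LVZ's restriction on off-path
beliefs, the exclusion of pooling.

\subsection*{Related literature}

Our debts are of three kinds. First, the model and the results are due to LVZ,
apart from the small extensions noted below. We also keep several of their
devices: summarizing an advice rule by one conditional mean, evaluating the
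gain from risk at $p=1$ to obtain a cutoff, writing the wedge in closed form,
and dividing by the probability of failure. Everything we use is derived here.

Second, the economic reason for the cost ranking is older. \citet{MP21,MP24}
show that subsidizing failure limits the windfall collected by projects that
are likely to succeed. \citet{DKS} rank securities by a single-crossing
comparison of expected payments across types. The idea of holding one type
indifferent and comparing what better types receive belongs to this
literature. What we add is the two-endpoint form of the comparison, which
disposes of the safe payment and the bonus together, and identity
\eqref{eq:key}.

Third, the signal family is a version of the multiplicative linear experiment
used by \citet{OS}, and \citet{CC} had already shown that offsetting career
concerns can require pay that is not monotone in performance.

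Section~\ref{sec:model} sets out the model, and Section~\ref{sec:contract}
states the two theorems. Section~\ref{sec:cap} draws two corollaries, and
Section~\ref{sec:conclusion} concludes. The Appendix contains complete proofs.

\section{Model}\label{sec:model}

\subsection{Information}

A project is good or bad. The adviser's ability $a$ is independent of the
project and unknown to everyone. It equals $h$ with probability
$\rho\in(0,1)$ and $l$ otherwise. She sees a private signal, and her
\emph{confidence} $p$ is her posterior probability that the project is good.

Theorem~\ref{thm:cost} places no restriction on the signal.
Theorem~\ref{thm:impl} concerns the \emph{linear model}, in which the two
qualities are equally likely, $0\le l<h<1$, and the signal $x\in[0,1]$ has
density $1+a(2x-1)$ for a good project and $1-a(2x-1)$ for a bad one. Averaging
the two densities shows that $x$ is uniform and independent of $a$. With
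$b=\E[a]\in(0,1)$, confidence is
\[
 p(x)=\clo+bx\in[\clo,\ctop],\qquad
 \clo=\frac{1-b}{2},\qquad \ctop=1-\clo .
\]

\subsection{Advice and payoffs}

The adviser gives safe advice $S$ or risky advice $R$. After $R$ the project is
carried out, and it succeeds ($+$) if good and fails ($-$) if bad. The market
sees $j\in\{S,+,-\}$ and assigns probability $\mu_j$ to high ability. The
adviser is risk neutral. Her payoff is the sum of a career value $\gamma\mu_j$,
a contractual payment $t_j\ge0$, and a stake equal to $0$, $g$, or $-\ell$,
respectively, where $\gamma,g,\ell>0$. Participation is slack. Her gain from
$R$ over $S$ is
\[
 \Delta(p)=p(g+t_++\gamma\mu_+)+(1-p)(-\ell+t_-+\gamma\mu_-)-t_S-\gamma\mu_S,
\]
which we regard as an affine function on all of $[0,1]$.

The \emph{upper cutoff} $c$ recommends $R$ exactly when $p\ge c$. It is
\emph{interior} if $\Prb(p<c)$ and $\Prb(p>c)$ are both positive. Under the
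beliefs that it generates, let the \emph{deficit} $D(c)$ be the value of
$-\Delta(c)$ when all payments are zero, and put $\sigma(c)=D(c)/(1-c)$. As in
LVZ, a contract $t=(t_S,t_+,t_-)\ge0$ \emph{supports} $c$ if it leaves the
marginal adviser indifferent:
\begin{equation}\label{eq:support}
 ct_++(1-c)t_--t_S=D(c).
\end{equation}
Its cost is
$C(t)=\E\bigl[t_S\one\{p<c\}+(pt_++(1-p)t_-)\one\{p\ge c\}\bigr]$.

\subsection{Equilibrium}

In the linear model, a strategy is any measurable $r:[0,1]\to[0,1]$ giving the
probability of $R$ at each signal. It is \emph{nonpooling} if
$0<\Prb(R)<1$. In an equilibrium, beliefs obey Bayes' rule wherever it applies,
$r(x)=1$ where $\Delta(p(x))>0$, and $r(x)=0$ where $\Delta(p(x))<0$.
Uniqueness always disregards behavior at the cutoff signal itself.

Beliefs at a pooling strategy are \emph{upper-tail consistent} if they are the
limits of those generated by upper cutoffs, with $c\downarrow\clo$ when advice
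is always risky and $c\uparrow\ctop$ when it is always safe. Finally, put
\[
 \kappa=\gamma\rho(h-b)=\gamma\rho(1-\rho)(h-l)>0.
\]
LVZ's condition for implementation is the following.

\begin{assumption}[Uniform success dominance]\label{ass:usd}
$g>\kappa/(1-b)$.
\end{assumption}

\section{Least-cost incentives and implementation}\label{sec:contract}

We begin with the central result, LVZ's Theorem~1.

\begin{theorem}\label{thm:cost}
Let confidence have any distribution, and let $c$ be an interior cutoff with
$D(c)>0$. Then $t^*=(0,0,\sigma(c))$ is the unique least-cost contract
supporting $c$. At every confidence level, its expected payment is no larger
than that of any other supporting contract. The success-only contract
$t^+=(0,D(c)/c,0)$ satisfies
\begin{equation}\label{eq:gap}
 C(t^+)-C(t^*)=D(c)\,\Prb(p\ge c)\,\frac{\E[p\mid p\ge c]-c}{c(1-c)}>0.
\end{equation}
\end{theorem}

To picture the result, draw expected pay for risky advice against confidence.
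The line must reach height at least $D(c)$ at $p=c$ and at least zero at $p=1$.
The failure-only contract attains both bounds, so no admissible line dips below
it on $[c,1]$. The comparison at each confidence level, and the admission of
atoms, go slightly beyond LVZ's statement.\footnote{Condition
\eqref{eq:support} concerns only the marginal adviser. Under $t^*$, however,
$\Delta(p)=\frac{p-c}{1-c}\{g+\gamma(\mu_+-\mu_S)\}$, because the two sides
agree at $c$ and at $1$. All other advisers therefore follow the cutoff
whenever $\mu_+\ge\mu_S$. By \eqref{eq:beliefs}, this holds at every upper
cutoff of the linear model, without Assumption~\ref{ass:usd}.}

The second result contains LVZ's Theorem~2 and its extension to pooling.

\begin{theorem}\label{thm:impl}
In the linear model under Assumption~\ref{ass:usd}, let a contract with $t_S=0$
support $c\in(\clo,\ctop)$. Then the upper cutoff $c$ is the unique nonpooling
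equilibrium among all measurable, possibly mixed strategies. If beliefs at
pooling strategies are upper-tail consistent, it is the unique equilibrium. In
particular, both conclusions hold for $t^*$ whenever $D(c)>0$.
\end{theorem}

The difficulty is that reputations move with the cutoff, so several cutoffs
might confirm themselves. The proof measures everything from the least
confident adviser. The marginal adviser's career loss is her distance
$c-\clo$ from that adviser, multiplied by a rate that starts at $\kappa$ and
falls. The value of success enters through the same distance, at a constant
rate above $\kappa$. Per unit of failure probability, her net gain from risk
therefore rises with the cutoff.

\section{A cap and the organization's target}\label{sec:cap}

Two further results of LVZ, their Proposition~2 and Theorem~3, follow quickly.
Restrict contracts to $t_-\le\bar t$, where $\bar t\in[0,\infty]$.

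\begin{corollary}\label{cor:cap}
Under the hypotheses of Theorem~\ref{thm:cost}, the unique least-cost
supporting contract that respects the cap is
\begin{equation}\label{eq:cap}
 \hat t_S=0,\qquad
 \hat t_+=\frac{1-c}{c}\max\{\sigma(c)-\bar t,0\},\qquad
 \hat t_-=\min\{\sigma(c),\bar t\}.
\end{equation}
In the linear model under Assumption~\ref{ass:usd}, it implements $c$ as in
Theorem~\ref{thm:impl}.
\end{corollary}

Now suppose the organization gains $G>0$ from a success and loses $L>0$ from a
failure. It chooses an interior cutoff and a supporting contract within the cap
to maximize expected project value net of pay.

\begin{corollary}\label{cor:target}
In the linear model under Assumption~\ref{ass:usd}, suppose that
$\cFB=L/(G+L)$ equals $\ell/(g+\ell)$ and lies in $(\clo,\ctop)$. Then $D$ has a
unique zero $c^0$, and $\cFB<c^0<\ctop$. An optimal cutoff exists, and every
optimal cutoff lies in $(\cFB,c^0]$.
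\end{corollary}

At or below the efficient cutoff $\cFB$, the marginal adviser is paid a
positive amount for a project that is worth nothing or less. The organization
gains by excluding her.

\section{Conclusion}\label{sec:conclusion}

The least-cost theorem needs only that expected pay is affine in confidence and
that payments are nonnegative. Our proof of unique nonpooling implementation
uses more, namely the linear signal model and success dominance, but it needs
no information about curvature. We have not revisited LVZ's results on
uniqueness of the optimal target, its comparative statics, or internal review.

\appendix

\section{Least-cost support}

\begin{proof}[Proof of Theorem~\ref{thm:cost}]
The contract $t^*$ satisfies \eqref{eq:support}. Relative to it, any supporting
contract $t$ pays an extra $t_S$ when $p<c$, and an extra
\[
 d(p)=pt_++(1-p)(t_--\sigma(c))
\]
when $p\ge c$. The function $d$ is affine, with $d(c)=t_S\ge0$ and
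$d(1)=t_+\ge0$. Hence the extra payment is never negative. It is positive on
$\{p<c\}$ if $t_S>0$ and on $\{p>c\}$ if $t_+>0$, and both events have positive
probability. If $t_S=t_+=0$, then \eqref{eq:support} gives $t=t^*$.

For $t=t^+$, the two endpoint values give
$d(p)=\frac{p-c}{1-c}\cdot\frac{D(c)}{c}$. Integrating over $\{p\ge c\}$ yields
\eqref{eq:gap}.
\end{proof}

\section{Implementation}

\begin{proof}[Proof of Theorem~\ref{thm:impl}]
\emph{Beliefs.} Given a nonpooling strategy, put
$\eta=\E[2x-1\mid R]\in[-1,1]$. Because $x$ is independent of $a$, the
recommendation alone reveals nothing about ability. Success has probability
$\{1+a(2x-1)\}/2$ given $(a,x)$, and hence $(1+a\eta)/2$ given $(a,R)$. By
Bayes' rule,
\begin{equation}\label{eq:beliefs}
 \mu_S=\rho,\qquad \mu_\pm=\rho\,\frac{1\pm h\eta}{1\pm b\eta}.
\end{equation}
Writing $u(p)=p(g+t_+)+(1-p)(t_--\ell)$, the gain from risk is therefore
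\begin{equation}\label{eq:gain}
 \Delta_\eta(p)=u(p)+\kappa\eta
 \left(\frac{p}{1+b\eta}-\frac{1-p}{1-b\eta}\right).
\end{equation}
The upper cutoff $p(z)$ has $\eta=z$. Upper-tail-consistent beliefs thus
correspond to $\eta=0$ when advice is always risky and to $\eta=1$ when it is
always safe.

\medskip\noindent
\emph{Only cutoffs.} We have $\Delta_\eta(1)\ge g-\kappa/(1-b)>0$. Being affine,
$\Delta_\eta$ is then positive on $(q,1]$ whenever $\Delta_\eta(q)\ge0$. So the
nonpooling equilibria are exactly the upper cutoffs $p(z)$ with $0<z<1$ and
$\Delta_z(p(z))=0$. By \eqref{eq:support}, the target is one of them.

\medskip\noindent
\emph{Only one cutoff.} For $z\in[0,1]$ and $q=p(z)$, we have
$2q-1-bz=-b(1-z)$, so \eqref{eq:gain} becomes
\begin{equation}\label{eq:margin}
 \Delta_z(q)=u(q)-\kappa bz\,\phi(z),\qquad
 \phi(z)=\frac{1-z}{1-bz}\cdot\frac{1}{1+bz}.
\end{equation}
Both factors of $\phi$ lie in $[0,1]$ and decrease in $z$, the first because it
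equals $1-(1-b)z/(1-bz)$. Interpolating $u$ between $\clo$ and $1$ gives
$\ctop\,u(q)=(1-q)u(\clo)+bz\,u(1)$. Since $1-q=\ctop-bz$, it follows that
\begin{equation}\label{eq:key}
 \frac{\Delta_z(q)}{1-q}
 =\frac{u(\clo)}{\ctop}
 +\frac{bz}{\ctop-bz}\left[\frac{g+t_+}{\ctop}-\kappa\phi(z)\right].
\end{equation}
The bracket is increasing in $z$, and it is positive because $g>\kappa$ and
$\ctop<1$. Its coefficient is nonnegative and strictly increasing. Thus
\eqref{eq:key} is strictly increasing on $[0,1]$ and vanishes only at the
target.

In particular, $\Delta_0(\clo)<0<\Delta_1(\ctop)$. Under upper-tail-consistent
beliefs, advisers near $\clo$ therefore deviate from always-risky advice, and
advisers near $\ctop$ deviate from always-safe advice.
\end{proof}

\section{The cap and the target}

\begin{proof}[Proof of Corollary~\ref{cor:cap}]
The contract $\hat t$ respects the cap and satisfies \eqref{eq:support}. Any
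other such contract has $t_+\ge0$ and $ct_+\ge D(c)-(1-c)\bar t$, so
$t_+\ge\hat t_+$. Its excess pay for risky advice over $\hat t$ is affine, with
values $t_S\ge0$ at $c$ and $t_+-\hat t_+\ge0$ at $1$. The argument for
Theorem~\ref{thm:cost} now applies unchanged. Theorem~\ref{thm:impl} applies
because $\hat t_S=0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:target}]
The derivation and monotonicity of \eqref{eq:key} did not use
\eqref{eq:support}. With zero payments its left side is $-\sigma(q)$, so
$\sigma$ extends to a continuous, strictly decreasing function on
$[\clo,\ctop]$. By \eqref{eq:margin},
\[
 D(q)=\kappa bz\,\phi(z)-(g+\ell)(q-\cFB),
\]
which is positive at $\cFB$ and negative at $\ctop$. Hence $D$ has a unique
zero $c^0$, which lies between these points, and $D>0$ below $c^0$.

A cutoff above $c^0$ is strictly worse than $c^0$, since it discards valuable
projects and $c^0$ costs nothing. For $c\in(\clo,c^0]$, the organization's best
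payoff is
\[
 W(c)=\E\bigl[\{p(G-\hat t_+(c))-(1-p)(L+\hat t_-(c))\}\one\{p\ge c\}\bigr].
\]
The payments in \eqref{eq:cap} are continuous and nonincreasing on
$[\clo,c^0]$, so this formula attains a maximum on that interval. If
$c\le\cFB$, the term in braces equals $(G+L)(c-\cFB)-D(c)<0$ at $p=c$, and it
remains negative for $p$ slightly larger. A small rise in the cutoff then
removes a positive mass of loss-making recommendations and pays no more for the
rest. Every maximizer therefore lies in $(\cFB,c^0]$.
\end{proof}

\begin{thebibliography}{9}

\bibitem[Caruana and Celentani(2002)]{CC}
Caruana, G., and M. Celentani (2002). Career concerns and contingent
compensation. CEMFI Working Paper 0205.

\bibitem[DeMarzo, Kremer, and Skrzypacz(2005)]{DKS}
DeMarzo, P.~M., I. Kremer, and A. Skrzypacz (2005). Bidding with securities:
Auctions and security design. \emph{American Economic Review} 95(4), 936--959.

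\bibitem[Lukyanov, Vlasova, and Ziskelevich(2025)]{LVZ}
Lukyanov, G., A. Vlasova, and M. Ziskelevich (2025). Paying for failure in
expert advice. arXiv:2508.19707. Result numbers refer to the main text of the
version bearing this title.

\bibitem[Meunier and Ponssard(2021)]{MP21}
Meunier, G., and J.-P. Ponssard (2021). Designing conditional schemes for green
industrial policy under different information structures. CESifo Working Paper
8881.

\bibitem[Meunier and Ponssard(2024)]{MP24}
Meunier, G., and J.-P. Ponssard (2024). Green industrial policy, information
asymmetry, and repayable advance. \emph{Journal of Public Economic Theory} 26.

\bibitem[Ottaviani and S{\o}rensen(2006)]{OS}
Ottaviani, M., and P.~N. S{\o}rensen (2006). Professional advice.
\emph{Journal of Economic Theory} 126(1), 120--142.

\end{thebibliography}

\end{document}
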